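# Exact Limits of Mixed Membership Graph Clustering under Arbitrary Edge Query Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the mixed memberships in a sparse network can be learned when only a chosen set of node pairs is queried. Earlier guarantees concern particular query patterns and do not identify the best one. We determine the mutual information and the minimum mean squared error for **every** query pattern. The approximation error vanishes with the edge probability, uniformly in the pattern and in the number of nodes. It follows that all patterns querying each node equally often are statistically equivalent, whether they are random, block-structured or geometric. We also characterize the best error available to any non-adaptive design with a given budget. We approach it with a block pattern, an arbitrarily small fraction of labeled nodes and a constant number of message-passing rounds. For Dirichlet memberships, we obtain the query complexity with its sharp constant. The main tool is a concentration inequality for posterior marginals whose constants do not depend on the size of the network.

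## 1 Introduction

Graph clustering often has to be carried out on a network that is too expensive to observe in full. The analyst then decides which node pairs to inspect. Uniformly random queries are convenient for theory, but surveys and annotation campaigns usually call for structured ones.

Ibrahim and Fu [1] showed that mixed memberships can be learned from a chain of fully queried blocks. Their error bound grows exponentially with the number $L$ of node groups. For $N$ nodes, their theorem therefore needs $L=O(\log N)$, and hence at least on the order of $N^2/\log N$ queries. They closed by asking about the trade-off between query complexity and computational cost.

Three questions lie behind that work. How much can be learned from a given pattern? Does a systematic pattern lose anything relative to a random one? How few queries suffice, and can a fast algorithm work with that few? We answer these questions for non-adaptive queries of sparse networks with a fixed number of clusters.

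**Contributions.**

- **An Exact Formula for Every Pattern.** We express the mutual information and the Bayes error of an arbitrary deterministic pattern through a distributional fixed-point problem (Theorem 1). No expansion, symmetry or maximum-degree assumption is needed.
- **Irrelevance of Geometry.** If all nodes receive about the same number of queries, performance depends only on that number (Theorem 2).
- **Optimal Query Complexity.** We characterize the best error over all patterns and all estimators, and show that belief propagation on a block pattern approaches it (Theorem 3). For Dirichlet memberships, error $\varepsilon$ costs $(1+o(1))C_\star N/(2\rho\varepsilon)$ queries, where $\rho$ is the scale of the edge probabilities and $C_\star$ is explicit (Theorem 4).
- **Dimension-Free Concentration.** We show that averages of posterior entropies over any large set of nodes concentrate, even if that set is a negligible part of the network (Lemma 2). This is what makes arbitrary patterns accessible.

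**Notation.** $\Delta$ is the probability simplex in $\mathbb R^K$. $H$ and $I$ denote entropy and mutual information in nats, $\mathsf h$ is the binary entropy, and $g(x)=x\log x$. We write $\mathrm{mmse}(X|D)=\mathbb E\|X-\mathbb E[X|D]\|^2$. For probability measures on $\Delta$, $q\preceq q'$ means that $\int\phi\,dq\le\int\phi\,dq'$ for every continuous convex $\phi$.

## 2 Problem Statement

The columns $m_1,\dots,m_N$ of the membership matrix $M$ are drawn independently from a distribution $\pi$ on $\Delta$ with mean $\bar m$. A Dirichlet $\pi$ gives the mixed membership model of [2]. A $\pi$ supported on the vertices gives the stochastic block model (SBM).

Let $B$ be a symmetric $K\times K$ matrix with entries in $[\beta,1]$, where $\beta>0$, and put $\kappa(a,b)=a^\top Bb$. Given $M$, the edges are independent and
$$A(i,j)\sim\mathsf{Bernoulli}\big(\rho\,\kappa(m_i,m_j)\big),\qquad i<j.$$
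The parameters are known. We keep $\pi$ and $B$ fixed and let $\rho\to0$, at any rate relative to $N$.

A *pattern* is a set $\Omega$ of unordered pairs chosen in advance, and $A_\Omega$ denotes the answers. Its *cost* is $\rho|\Omega|/N$. Bounded cost is the regime in which an average node receives a bounded amount of information.

Cluster names may be unidentifiable from edges alone. We therefore allow side information $S_\theta$, which *labels* each node (reveals its membership) independently with probability $\theta$. Small $\theta$ is the case of main interest. We study
$$I_\Omega(\theta)=\tfrac1N I(M;A_\Omega\mid S_\theta),\qquad R_\Omega(\theta)=\tfrac1N\,\mathrm{mmse}(M\mid A_\Omega,S_\theta).$$
All errors are set to zero for $\theta\ge1$.

### 2.1 Motivating Examples

- **Example 1: Block Surveys.** The nodes are split into groups, and selected pairs of groups are surveyed completely, as in [1]. The number of groups may grow with $N$.
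- **Example 2: Geographic Constraints.** Only nearby nodes can be compared, so $\Omega$ is a lattice or a geometric graph. Each node's neighborhood may be a vanishing fraction of the network.

### 2.2 Prior Work

Order-optimal query bounds are known for single memberships with a noisy oracle [3, 4] and for binary overlapping memberships [5]. Spectral guarantees for mixed memberships are available under full observation [6] and under block queries [1]. These results do not give the best error at a given budget.

Exact formulas have mainly been studied for the complete pattern, where Theorem 1 reduces to the cavity prediction of Decelle et al. [7]. Published proofs of that prediction use a convexity condition [8] or uniqueness of a fixed point [9, 10]. Dominguez and Mourrat [11] represent the limit, assuming it exists, as the value at some fixed point. Arguments for the complete pattern use exchangeability of the nodes, which a general pattern lacks. For general observation graphs, information percolation gives one-sided bounds [12], and local algorithms are known to be nearly optimal on amenable graphs [13].

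We borrow several ideas. Decorrelation by revealing random nodes is due to Montanari [14]. Banded ensembles and the shift argument come from spatially coupled codes [15, 16]. Their use as a proof device is from [17, 18], and integrating algorithmic bounds from two ends is the Maxwell construction [19]. The positivity in Lemma 3(a) is a form of the Hessian sign property discussed in [20].

Concentration of posterior statistics is usually derived from fluctuations of the whole free energy [21]. These have order $\sqrt N$, which is too large to control one node's neighborhood. Lemma 2 instead bounds a local variance by an entropy derivative. A related combination of the Efron–Stein inequality and an area theorem appears in [22].

## 3 Proposed Approach

### 3.1 A Fixed-Point Problem for Each Pattern

A *weight matrix* $\Lambda$ is symmetric and nonnegative with zero diagonal. Its row sums are $d_i$, and its cost is $\sum_i d_i/(2N)$. The weight matrix of $\Omega$ is $\rho$ times its adjacency matrix.

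Let $\mathcal Q=\{q:q\preceq\pi\}$ be the possible laws of a posterior mean. This set is convex and weakly compact, and monotone sequences in it converge.

For $\mu=dq$ with $d\ge0$ and $q\in\mathcal Q$, define the following *star experiment*. Draw $m\sim\pi$ and observe a Poisson process $\Pi$ on $\Delta$ with intensity $\kappa(m,b)\mu(db)$. Its points represent the estimated memberships of a node's neighbors. Set
$$\psi(\mu)=I(m;\Pi),\qquad e(\mu)=\mathrm{mmse}(m|\Pi),\qquad T(\mu)=\mathrm{Law}(\mathbb E[m|\Pi]).$$

A *profile* is an element $\mathbf q\in\mathcal Q^N$. Profiles are ordered coordinatewise, and $\boldsymbol\pi=(\pi,\dots,\pi)$. Write $(\Lambda\mathbf q)_i=\sum_j\Lambda_{ij}q_j$, and introduce the symmetric bilinear forms
$$\langle p,q\rangle=\iint g(\kappa(a,b))\,p(da)\,q(db),\qquad[\mathbf p,\mathbf q]=\frac1N\sum_{i,j}\Lambda_{ij}\langle p_i,q_j\rangle.$$
The update map, the information functional and the error functional are
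$$(\mathcal T\mathbf q)_i=\theta\pi+(1-\theta)\,T((\Lambda\mathbf q)_i),$$
$$\mathcal I(\mathbf q)=\frac{1-\theta}N\sum_i\psi((\Lambda\mathbf q)_i)+\frac12[\boldsymbol\pi-\mathbf q,\boldsymbol\pi-\mathbf q],\qquad \mathcal R(\mathbf q)=\frac1N\sum_i\int\|b\|^2(\pi-q_i)(db).$$
Finally, let
$$\mathcal I^*_\Lambda(\theta)=\min\{\mathcal I(\mathbf q):\mathcal T\mathbf q=\mathbf q\}.\tag{1}$$

**Proposition 1.** *The minimum in (1) is attained, and $\mathcal I^*_\Lambda$ is concave. Call $\theta\in(0,1)$ good if $\mathcal I_\Lambda^*$ is differentiable there. At a good $\theta$, all minimizers have the same error $\mathcal R^*_\Lambda(\theta)$, and this error is nonincreasing in $\theta$.*

At the countably many other points of $[0,1)$, we define $\mathcal R^*_\Lambda$ by its limit from the right.

### 3.2 Algorithm Design

#### 3.2.1 Main Idea

Take two disjoint copies of a pattern. Gradually move query weight from pairs within a copy to the corresponding pairs across copies. Swapping the copies is a symmetry at every stage, so the two versions of a node always have the same posterior law. If the value of one more query depended only on the posterior laws of its endpoints, this rewiring would leave the information unchanged.

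We prove that this is true as $\rho\to0$. Many copies of any pattern can therefore be rewired into a long band without changing its performance. On a band, a few labeled layers start a wave of accurate estimates that message passing carries to the other layers.

#### 3.2.2 Proposed Algorithm

A *template* is a finite graph $\Gamma$ together with a number $c>0$. Its weight matrix is $c$ times the adjacency matrix of $\Gamma$.

**Algorithm 1.** The inputs are a template, a width $w\ge3$, a rate $\theta$ and a number of rounds $k$.

1. Set $L=w^2$ and $n=\lfloor c/((2w+1)\rho)\rfloor$. Form a group of $n$ nodes for each $(i,\ell)\in V(\Gamma)\times\mathbb Z_L$. We call $\ell$ its layer.
2. Query the entire block between $(i,\ell)$ and $(j,\ell')$ whenever $ij\in E(\Gamma)$ and $\ell,\ell'$ have cyclic distance at most $w$.
3. Label the layers $1-w,\dots,0$. Label each other node with probability $\theta$.
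4. Pass messages along the edges that were found. A labeled node always sends its membership. Any other node $u$ in group $(i,\ell)$ first sends $\bar m$, and then updates its message to $v$ by
$$b_{u\to v}\leftarrow\frac{\int m\,e^{-d_i\kappa(m,\bar m)}\prod_{z\sim u,\,z\ne v}\kappa(m,b_{z\to u})\,\pi(dm)}{\int e^{-d_i\kappa(m,\bar m)}\prod_{z\sim u,\,z\ne v}\kappa(m,b_{z\to u})\,\pi(dm)}.$$
5. In round $k$, use all neighbors in the product and output the result. Labeled nodes output their memberships.

These steps are repeated on as many disjoint node sets as fit into $[N]$, and leftover nodes output $\bar m$. For a fixed template, the expected number of updates is $O(kN)$. Each update integrates over $\Delta$.

### 3.3 Performance Analysis

**Theorem 1 (Arbitrary Patterns).** *For every $\tau,\varepsilon>0$ there is $\rho_0>0$ with the following property. For every $\rho\le\rho_0$, every $N$, every pattern $\Omega$ of cost at most $\tau$ with weight matrix $\Lambda$, and every $\theta\in[0,1]$,*
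$$|I_\Omega(\theta)-\mathcal I^*_\Lambda(\theta)|\le\varepsilon,\qquad R_\Omega(\theta+\varepsilon)\le\mathcal R^*_\Lambda(\theta)+\varepsilon,\qquad \mathcal R^*_\Lambda(\theta+\varepsilon)\le R_\Omega(\theta)+\varepsilon.\tag{2}$$

The proof is in Appendix A. The shift in $\theta$ accommodates phase transitions, where the error may jump.

For balanced patterns, the formula involves just one distribution. Define
$$\mathcal I^*_d(\theta)=\min\Big\{(1-\theta)\psi(dq)+\tfrac d2\langle\pi-q,\pi-q\rangle:\ q=\theta\pi+(1-\theta)T(dq)\Big\},$$
and let $\mathcal R^*_d$ be the error of a minimizer, with the same conventions as before.

**Theorem 2 (Irrelevance of Geometry).** *Consider any sequence of patterns with $\rho\to0$ and $\frac1N\sum_i|\rho\deg_\Omega(i)-d|\to0$, where $d>0$. Then $I_\Omega(\theta)\to\mathcal I_d^*(\theta)$ for all $\theta$. Also, $R_\Omega(\theta)\to\mathcal R^*_d(\theta)$ at every continuity point of $\mathcal R_d^*$ in $(0,1)$.*

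Thus a long chain of blocks, a hypercube, a lattice with long range and a uniformly random pattern of the same degree all perform equally well.

To compare all designs, let
$$\mathsf R(\tau)=\lim_{\theta\downarrow0}\ \inf\{\mathcal R^*_\Lambda(\theta):\Lambda\text{ is a template of cost at most }\tau\}.$$

**Theorem 3 (Optimal Design).** *Let $\rho\to0$ and fix $\tau>0$.*

*(a) With at most $\tau N/\rho$ non-adaptive queries and any $o(N)$ labeled nodes chosen in advance, every estimator has mean squared error per node at least $\mathsf R(\tau)-o(1)$.*

*(b) Suppose also that $\rho N\to\infty$. For every $\varepsilon>0$, there are inputs independent of $N$ and $\rho$ for which Algorithm 1 has error at most $\mathsf R(\tau)+\varepsilon+o(1)$. It uses at most $\tau N/\rho$ queries and, in expectation, at most $\varepsilon N$ labels.*

In this sense, restricting attention to block queries and message passing costs nothing. We have no closed form for $\mathsf R(\tau)$ at every budget, but its high-accuracy behavior is explicit.

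**Theorem 4 (Sharp Query Complexity).** *Let $\pi$ be a Dirichlet distribution and let $B$ be positive definite. With $P=I-\mathbf 1\mathbf 1^\top/K$, put*
$$F(m)=\int\frac{PBb\,b^\top BP}{\kappa(m,b)}\,\pi(db),\qquad C_\star=\int\mathrm{tr}\,F(m)^\dagger\,\pi(dm).$$
*Then $2\tau\,\mathsf R(\tau)\to C_\star$ and $2\tau\,\mathcal R^*_{2\tau}(0)\to C_\star$ as $\tau\to\infty$.*

Taking the sparse limit first and then $\varepsilon\to0$, error $\varepsilon$ requires $(1+o(1))C_\star N/(2\rho\varepsilon)$ queries. Every balanced pattern attains this constant.

**Remark 1.** Sparsity cannot be dropped from Theorem 2. Take two pure, equally likely and symmetric clusters with nonconstant $B$, and fix $\rho$. The answers along a path are independent, but those around a triangle are not. Disjoint triangles then carry less information per node than a long cycle.

## 4 Conclusion

We determined the statistical value of an arbitrary query pattern in a sparse mixed membership network. Balanced patterns are all equivalent, and block patterns with message passing approach the optimum over all non-adaptive designs. The results are asymptotic and assume known parameters. Adaptive queries, a growing number of clusters and useful rates in $\rho$ are not treated here.

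## Appendix A: Proof of Theorem 1 and Proposition 1

The argument has three parts.

- **(A) Comparison.** Rewiring copies of a pattern preserves its information and its error.
- **(B) Banded Lifts.** For a banded rewiring, both quantities can be computed.
- **(C) Putting Together.** The two results are combined.

We use three standard facts.

**(F1)** Suppose that, given $M$ and independently of the other data, we observe a Poisson process with intensity $x\lambda_M(y)\nu(dy)$, where $\beta\le\lambda_M\le1$. The derivative in $x$ of the information about $M$ is [23]
$$\int\mathbb E\big[g(\lambda_M(y))-g(\mathbb E[\lambda_M(y)\mid\text{data}])\big]\,\nu(dy).$$
The integrand lies in $[0,1]$.

**(F2)** Suppose that, given $M$ and data $D$, the counts $A_e$ are independent Poisson variables with means $a_e$. For any positive functions $a'_e$ of $D$, we have $I(M;A|D)\le\sum_e\mathbb E[(a_e-a'_e)^2/a'_e]$. This follows by bounding the information by the divergence from Poisson variables with means $a'_e$.

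**(F3)** If $m\in\Delta$ and $D$ is a degraded version of $D'$, Pinsker's inequality gives
$$0\le\mathrm{mmse}(m|D)-\mathrm{mmse}(m|D')\le I(m;D')-I(m;D).$$

A *$\delta$-rounding* maps $\Delta$ to a finite set $\mathcal X\subset\Delta$ so that rounding one or both arguments changes $\kappa$ by at most $\delta$. We write $x_i$ for the rounded $m_i$.

### A.1 Comparison

An *experiment* $\mathcal E$ consists of an edge observation $A$ on $N$ nodes and a fixed set $\mathcal L$ of labeled nodes, which is empty unless specified. We identify a weight matrix $\Lambda$ with the experiment that observes independent counts $A(i,j)\sim\mathsf{Poisson}(\Lambda_{ij}\kappa(m_i,m_j))$.

Let $S$ be obtained by passing each $m_i$ independently through a common channel. Put
$$I_{\mathcal E}(S)=\tfrac1N I(M;A\mid S,M_{\mathcal L}),\qquad R_{\mathcal E}(\theta)=\tfrac1N\mathrm{mmse}(M\mid A,S_\theta,M_{\mathcal L}).$$
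Taking the supremum over all such channels, define the pseudometric
$$\mathrm{dist}(\mathcal E,\mathcal E')=\sup|I_{\mathcal E}(S)-I_{\mathcal E'}(S)|+\big||\mathcal L|/N-|\mathcal L'|/N'\big|.$$

**Lemma 1.** *The following hold uniformly over experiments of cost at most $\tau$.*

*(a) A pattern and its weight matrix, with the same labeled set, are at distance $O(\tau\rho\log(1/\rho))$ as $\rho\to0$.*

*(b) Labeling at most $\alpha N$ nodes moves the experiment $\Lambda$ by a distance that tends to zero with $\alpha$.*

*(c) For every $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ such that $\mathrm{dist}(\mathcal E,\mathcal E')\le\varepsilon'$ implies $R_{\mathcal E}(\theta+\varepsilon)\le R_{\mathcal E'}(\theta)+\varepsilon$ for all $\theta$.*

A *lift* of $\Lambda$ is a matrix $\Lambda\otimes J$, where $J$ is a symmetric, stochastic, translation-invariant matrix indexed by a finite abelian group.

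**Proposition 2.** *For every $\tau,\varepsilon>0$ there is $\rho_0>0$ such that, if $\Lambda$ has cost at most $\tau$ and entries at most $\rho_0$, every lift satisfies $\mathrm{dist}(\Lambda,\Lambda\otimes J)\le\varepsilon$.*

These are proved in Appendices C and D.

### A.2 Banded Lifts

Fix $\Lambda$ and let $L=w^2$. On $\mathbb Z_L\times\mathbb Z_n$, give $J$ the entry $1/((2w+1)n)$ when the two layers have cyclic distance at most $w$, and zero otherwise. Let $\mathcal E_{w,n}$ be this lift with layers $1-w,\dots,0$ labeled. Write $I_{w,n}(\theta)$ and $R_{w,n}(\theta)$ for its information and error under $S_\theta$. The notation $\mathrm{Lim}\,a_{w,n}=a$ means $\lim_w\limsup_n|a_{w,n}-a|=0$.

A partition of $[N]$ is *equitable* if the total weight from $i$ to each cell depends only on the cell of $i$. The partition into singletons is always equitable.

**Proposition 3.** *Fix an equitable partition, and restrict (1) to profiles that are constant on its cells. The restricted minimum $\mathcal I^*(\theta)$ is attained and concave, and $\mathrm{Lim}\,I_{w,n}(\theta)=\mathcal I^*(\theta)$ for all $\theta$.*

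*If $\theta$ is good and $\mathbf r$ is any minimizer, then $\mathrm{Lim}\,R_{w,n}(\theta)=\mathcal R(\mathbf r)$. Moreover, the error of the message passing in Algorithm 1 on $\mathcal E_{w,n}$ has upper limit at most $\mathcal R(\mathbf r)$ as $n$, then $k$, then $w$ tend to infinity.*

The proof is in Appendix E.

### A.3 Putting Together

Proposition 3 implies Proposition 1, since each $R_{w,n}$ is nonincreasing. It also shows that restricting to an equitable partition changes neither $\mathcal I^*_\Lambda$ nor $\mathcal R^*_\Lambda$.

We prove a slightly more general form of Theorem 1.

> **(★)** For every $\tau,\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $\Lambda$ has cost at most $\tau$ and entries at most $\varepsilon'$, and $\mathrm{dist}(\mathcal E,\Lambda)\le\varepsilon'$, then (2) holds with $\mathcal E$ in place of $\Omega$.

By Proposition 2 and Lemma 1(b), taking $\varepsilon'$ small makes $\mathrm{dist}(\mathcal E,\mathcal E_{w,n})$ as small as desired for all large $w$ and all $n$. Proposition 3 then gives the first inequality in (2).

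The other two inequalities are trivial if $\theta+\varepsilon\ge1$. Otherwise, choose good points $\theta_1\in(\theta,\theta+\varepsilon/2)$ and $\theta_2\in(\theta+\varepsilon/2,\theta+\varepsilon)$. Lemma 1(c) and monotonicity give
$$R_{\mathcal E}(\theta+\varepsilon)\le R_{w,n}(\theta_1)+\varepsilon/2,\qquad R_{w,n}(\theta_2)\le R_{\mathcal E}(\theta)+\varepsilon/2.$$
Taking limits and using the monotonicity of $\mathcal R^*_\Lambda$ proves (★). Theorem 1 follows from Lemma 1(a). ∎

## Appendix B: Proofs of Theorems 2–4

### B.1 Proof of Theorem 2

Let $\Lambda$ be the weight matrix of $\Omega$, and put $\Lambda'_{ij}=\Lambda_{ij}\min(1,d/d_i,d/d_j)$. The new row sums satisfy $d_i'\le d$. Both the weight removed and $\sum_i(d-d'_i)$ are at most $\sum_i|d_i-d|=o(N)$.

Take $n'$ disjoint copies of $\Lambda'$, and join every two copies of node $i$ with weight $(d-d_i')/(n'-1)$. For large $n'$, the resulting matrix $\Lambda''$ has entries at most $\rho$, and all its row sums equal $d$. By (F1) and Lemma 1(a), $\mathrm{dist}(\Omega,\Lambda'')\to0$.

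The partition with one cell is equitable for $\Lambda''$. Hence $\mathcal I^*_{\Lambda''}=\mathcal I^*_d$ and $\mathcal R^*_{\Lambda''}=\mathcal R^*_d$. Now apply (★). ∎

### B.2 Proof of Theorem 3

(a) By Lemma 1(a,b), the experiment is at distance $o(1)$ from its weight matrix $\Lambda$, which is itself a template of cost at most $\tau$. For every $\varepsilon>0$, (★) eventually bounds the error below by $\mathcal R^*_\Lambda(\varepsilon)-\varepsilon$. Take the infimum over templates and let $\varepsilon\downarrow0$.

(b) We may assume $\varepsilon<1$. Choose a template of cost at most $\tau$ with $\mathcal R^*_\Lambda(\varepsilon/4)\le\mathsf R(\tau)+\varepsilon/2$, and choose a good $\theta\in(\varepsilon/4,\varepsilon/2)$. By Proposition 3, there are $w\ge2/\varepsilon$ and $k$ whose limiting error is at most $\mathsf R(\tau)+\varepsilon$.

The Bernoulli graph in Algorithm 1 has the same local limit as $\mathcal E_{w,n}$ (Appendix E.3), because $(2w+1)n\rho\to c$. Only $O(1/\rho)=o(N)$ nodes are left over. The number of queries per node is at most $(2w+1)n|E(\Gamma)|/|V(\Gamma)|\le\tau/\rho$. The expected labeled fraction is at most $1/w+\theta\le\varepsilon$. ∎

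### B.3 Proof of Theorem 4

This proof uses Lemma 3 and inequality (7) from Appendix E.

**Lower bound.** The star experiment with $\mu=d\pi$ has Fisher information $dF(m)$ on $\mathbf 1^\perp$. The matrix $F(m)$ is continuous in $m$ and positive definite on that space.

The Dirichlet density dominates a finite mixture $\sum_a\gamma_a\pi_a$ of smooth densities with finite Fisher information and small interior supports, with $\sum_a\gamma_a$ arbitrarily close to one. Choose $d_0$ so that the Fisher information matrix of each $\pi_a$ is at most $d_0\int F\,d\pi_a$. Revealing the mixture component can only help. The matrix van Trees inequality [24], which bounds the error covariance below by the inverse of the total Fisher information, then gives
$$e(d\pi)\ge\frac1{d+d_0}\sum_a\gamma_a\,\mathrm{tr}\Big(\int F\,d\pi_a\Big)^\dagger\ge\frac{C_\star-\varepsilon}{d+d_0}\qquad(d\ge0).$$
The last step holds for a sufficiently fine mixture.

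By Lemma 3(b), every fixed point has error at least $\frac{1-\theta}N\sum_ie(d_i\pi)$. Jensen's inequality yields $\mathsf R(\tau)\ge(C_\star-\varepsilon)/(2\tau+d_0)$.

**Upper bound.** A single edge of weight $d=2\tau$ is a template, so $\mathsf R(\tau)\le\mathcal R_d^*(0)$. Let $d\to\infty$, and let $q_d$ be a minimizer for $\mathcal I^*_d(\theta_d)$, where $\theta_d$ is arbitrary. It suffices to show that $\limsup d\,e(dq_d)\le C_\star$.

Applying (7) to $\boldsymbol\pi$ gives $\frac d2\langle\pi-q_d,\pi-q_d\rangle\le\psi(d\pi)$. Rounding and the argument of (F2) give $\psi(d\pi)\le\log|\mathcal X|+d\delta^2/\beta$, so $\psi(d\pi)=o(d)$. By Lemma 3(a), every limit point $q$ of $q_d$ therefore satisfies $\langle\pi-q,\pi-q\rangle=0$.

By Strassen's theorem [25], we can couple $b\sim q$ and $m\sim\pi$ with $\mathbb E[m|b]=b$. Let $(b',m')$ be an independent copy. Then
$$\langle\pi-q,\pi-q\rangle=\mathbb E\Big[X\log\frac XY\Big],\qquad X=\kappa(m,m'),\quad Y=\frac{\kappa(m,b')\kappa(b,m')}{\kappa(b,b')}.$$
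Since $\mathbb EX=\mathbb EY$, this vanishes only if $X=Y$ almost surely. By continuity, $X=Y$ on the product of the two supports, and in particular on its diagonal. There, $\kappa(m,m)\kappa(b,b)=\kappa(m,b)^2$. Positive definiteness forces $m=b$. Thus $q_d\to\pi$.

Define $F_d$ as $F$ with $q_d$ in place of $\pi$. Then $F_d\to F$ uniformly. Given a star $\Pi$ with $\mu=d'q_d$ and a point $a\in\Delta$, set
$$\widehat m=a+F_d(a)^\dagger PB\Big(\frac1{d'}\sum_{b\in\Pi}\frac b{\kappa(a,b)}-\bar m\Big).$$
For large $d$, the mean and variance formulas for Poisson sums show that $\widehat m$ is unbiased, with squared error at most
$$\frac1{d'}\,\mathrm{tr}\,F_d(a)^\dagger\,\max_{b\in\Delta}\frac{\kappa(m,b)}{\kappa(a,b)}.$$
Split the star by thinning into parts with $d'=\sqrt d$ and $d'=d-\sqrt d$. Apply the estimator to the first part with $a=\bar m$, and project onto $\Delta$. The result converges to $m$ in probability. Use it as $a$ for the second part. Bounded convergence gives $\limsup d\,e(dq_d)\le C_\star$. ∎

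## Appendix C: Proof of Lemma 1

(a) Bernoulli and Poisson variables with the same mean $p\le\rho$ can be coupled with expected absolute difference at most $\rho^2$. Their difference then has entropy $O(\rho^2\log(1/\rho))$. The two mutual informations differ by at most the sum of these entropies over $\Omega$.

(b) Use a $\delta$-rounding. Independence across nodes and (F2) show that labeling $\mathcal L$ lowers the information by
$$I(M_{\mathcal L};A|S)\le|\mathcal L|\log|\mathcal X|+I(M_{\mathcal L};A\mid S,x_{\mathcal L},M_{\mathcal L^c})\le N\big(\alpha\log|\mathcal X|+\tau\delta^2/\beta\big).$$
Choose $\delta$ small and then $\alpha$ small.

(c) Fix $\xi\in(0,1/4]$. A *test* of a node with membership $m$ returns a uniform index $j\in[K]$ and a bit with mean $1/2+\xi m(j)$. Let $Z_x$ consist of $\mathsf{Poisson}(x)$ tests per node, and let $D=(A,S_\theta,M_{\mathcal L})$. Since $\mathsf h(1/2+y)=\log2-2y^2+O(y^4)$,
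$$\frac d{dx}I(M;Z_x|D)=\frac{2\xi^2}K\,\mathrm{mmse}(M|D,Z_x)+O(N\xi^4).$$
For $x\le\varepsilon$, the tests can be simulated by labeling each node with additional probability at most $\varepsilon$. Therefore
$$R_{\mathcal E}(\theta+\varepsilon)-O(K\xi^2)\le\frac{K}{2\xi^2\varepsilon N}\,I(M;Z_\varepsilon|D)\le R_{\mathcal E}(\theta)+O(K\xi^2).$$
By the chain rule,
$$\tfrac1NI(M;Z_\varepsilon|D)=I_{\mathcal E}(S_\theta,Z_\varepsilon)-I_{\mathcal E}(S_\theta)+(1-|\mathcal L|/N)\,c_1,$$
where $c_1\in[0,1]$ is a single-node information that does not depend on $\mathcal E$. This expression differs by at most $2\,\mathrm{dist}(\mathcal E,\mathcal E')$ between two experiments. Choose $\xi$ small and then $\varepsilon'$ small. ∎

## Appendix D: Proof of Proposition 2

### D.1 Dimension-Free Concentration

We first work in an auxiliary *probe model* on a finite node set $U$. The pairs $(x_u,S_u)$ are independent, and $x_u$ lies in a finite set $\mathcal X$. Their laws may depend on $u$. Let $W:\mathcal X^2\to[c_0,1/2]$ be symmetric, with $c_0>0$, and let $\Lambda$ have row sums at most $d$.

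By time $t\ge0$, the pair $\{u,v\}$ has received $\mathsf{Poisson}((1+t)\Lambda_{uv})$ *probes*. Each probe returns an independent bit with mean $W(x_u,x_v)$. Each node has also received $\mathsf{Poisson}(t)$ *pins*, and a pin reveals $x_u$. Probes and pins arrive as independent Poisson processes.

Let $D_t$ be all the data at time $t$, including $S$. Let $\nu_u$ be the posterior law of $x_u$ given $D_t$, and let $Y_{uv}$ be the answer to one additional probe. Constants $C$ below depend only on $|\mathcal X|$, $c_0$ and $d$.

**Lemma 2.** *Let $\omega$ be a probability vector on $U$ with entries at most $\alpha\le1$. Let $f:\mathcal X\to[c_0,1/2]$, and put $X_t=\sum_v\omega_v\mathsf h(\nu_v(f))$. Then, for every node $u$,*
$$\int_0^1\sum_v\omega_vI(x_u;x_v|D_t)\,dt\le C\alpha,\qquad\int_0^1\mathbb E|X_t-\mathbb EX_t|\,dt\le C\alpha^{1/4}.$$

*Proof.* **Step 1: Pinning.** Draw $v_1,\dots,v_k$ independently from $\omega$. Among the pins arriving during $(t,t+2k\alpha]$, keep each pin at $v$ with probability $\omega_v/\alpha$. The retained pins form $\mathsf{Poisson}(2k)$ independent samples from $\omega$. There are at least $k$ of them with probability at least $1/2$. Thus, averaging over the $v_j$,
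$$\mathbb E\,I(x_u;x_{v_1},\dots,x_{v_k}|D_t)\le2\big(H(x_u|D_t)-H(x_u|D_{t+2k\alpha})\big).$$
Integration gives
$$\int_0^1\mathbb E\,I(x_u;x_{v_1},\dots,x_{v_k}|D_t)\,dt\le4k\alpha\log|\mathcal X|.\tag{3}$$
The case $k=1$ is the first claim.

**Step 2: A local variance bound.** Fix $v_1,\dots,v_k$, and let $k_z$ count the occurrences of node $z$. Draw bits $V_j$ with means $f(x_{v_j})$, using fresh randomness. Set $V=(V_1,\dots,V_k)$ and $\Phi_t=-\log\Pr(V|D_t)$. We show that
$$\int_0^1\mathrm{Var}(\Phi_t)\,dt\le C\sum_zk_z^2.\tag{4}$$

By Bayes' rule, an additional probe decreases $\Phi_t$ by
$$\imath_{uv}=\log\frac{\Pr(Y_{uv}|D_t,V)}{\Pr(Y_{uv}|D_t)}.$$
Both probabilities are at least $c_0$, so Pinsker's inequality gives $\mathbb E\,\imath_{uv}^2\le CI(V;Y_{uv}|D_t)$. Differentiating in the Poisson rates gives
$$-\frac d{dt}H(V|D_t)=\sum_{\{u,v\}}\Lambda_{uv}I(V;Y_{uv}|D_t)+\sum_vI(V;x_v|D_t).$$
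Since $H(V)\le k\log2$, we obtain
$$\int_0^1\sum_{\{u,v\}}\Lambda_{uv}\,\mathbb E\,\imath_{uv}^2\,dt\le Ck.\tag{5}$$

We apply the Efron–Stein inequality with the following independent coordinates. One coordinate is the entire probe process, each probe carrying a uniform variable that generates its answer. For each node $z$, another coordinate $\zeta_z$ contains $x_z$, $S_z$, its pins and the randomness for its bits in $V$.

The Poisson Poincaré inequality [26] bounds a variance by the integrated mean square effect of adding one point. The probe process therefore contributes at most $(1+t)\sum_{\{u,v\}}\Lambda_{uv}\mathbb E\,\imath_{uv}^2$.

For node $z$, let $\Phi_t^z$ be the value of $\Phi_t$ after deleting every probe at $z$. The node is then isolated. Hence $\Phi^z_t$ is the sum of a term not involving $\zeta_z$ and a term bounded by $k_z\log(1/c_0)$. The contribution of $\zeta_z$ is thus at most $2\mathbb E(\Phi_t-\Phi_t^z)^2+Ck_z^2$.

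The number $n_z$ of probes at $z$ is Poisson with mean $\lambda_z\le2d$. Restore them one at a time from an infinite i.i.d. sequence of probes that is independent of $n_z$. Let $a_j$ be the mean square change caused by the $j$th probe. Cauchy–Schwarz and the bound $\Pr(n_z\ge j)\le e^{\lambda_z}\Pr(n_z=j)$ give
$$\begin{aligned}\mathbb E(\Phi_t-\Phi^z_t)^2&\le\sum_{j\ge1}a_j\,\mathbb E[n_z\mathbf 1_{n_z\ge j}]=\lambda_z\sum_{j\ge1}a_j\Pr(n_z\ge j-1)\\&\le e^{\lambda_z}\lambda_z\sum_{j\ge1}a_j\Pr(n_z=j-1)=e^{\lambda_z}(1+t)\sum_v\Lambda_{zv}\,\mathbb E\,\imath_{zv}^2.\end{aligned}$$
Summing over $z$ and applying (5) proves (4).

**Step 3: From $\Phi_t$ to $X_t$.** Let the $v_j$ be random again, and write $\Phi_t/k=-\frac1k\sum_j\log\Pr(V_j|D_t,V_{<j})$. We make three replacements, measuring their errors in $L^1$ over the randomness and over $t\in[0,1]$.

- Replace each summand by its conditional mean $\mathsf h(\Pr(V_j=1|D_t,V_{<j}))$. The errors are bounded martingale differences, so this costs $Ck^{-1/2}$.
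- Drop the conditioning on $V_{<j}$. By data processing, Pinsker's inequality and (3), this costs $C\sqrt{k\alpha}$.
- Replace the sample average $\frac1k\sum_j\mathsf h(\nu_{v_j}(f))$ by $X_t$. This costs $Ck^{-1/2}$.

Also, $\mathbb E\sum_zk_z^2\le k+k^2\alpha$. By (4), $\Phi_t/k$ is within $C(k^{-1/2}+\sqrt\alpha)$ of its conditional mean given $v_1,\dots,v_k$.

So $X_t$ is within $C(k^{-1/2}+\sqrt{k\alpha})$ of a variable that, for each $t$, is independent of $X_t$. It is therefore within twice that distance of $\mathbb EX_t$. Take $k=\lceil\alpha^{-1/2}\rceil$. ∎

### D.2 Lifts in the Probe Model

Let $\mathsf H_t(\Lambda)$ be the entropy of the probe answers given the probe locations, $S$ and the pins. Suppose the entries of $\Lambda$ are at most $\rho_0$. In this subsection, $o(1)$ refers to $\rho_0\to0$ with $|\mathcal X|,c_0,d$ fixed, uniformly in everything else.

Let $\Lambda^\sigma=\Lambda\otimes((1-\sigma)I+\sigma J)$ for $\sigma\in[0,1]$, and let $U$ be its node set. Every copy of node $i$ receives the law of $(x_i,S_i)$. We claim that
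$$|\mathsf H_0(\Lambda^1)-\mathsf H_0(\Lambda^0)|=o(1)\,|U|.\tag{6}$$

Fix $\sigma$, and generate the data using $\Lambda^\sigma$. Let $Q_u$ be the law of $\nu_u$. Extend $W$ bilinearly to distributions, and set
$$h_{uv}=\iint\mathsf h(W(a,a'))\,Q_u(da)\,Q_v(da').$$
We first show that, for $G\in\{\Lambda^0,\Lambda^1\}$ and every $u$,
$$\int_0^1\Big|\sum_vG_{uv}\big(H(Y_{uv}|D_t)-h_{uv}\big)\Big|\,dt=o(1).$$
This is immediate if row $u$ has sum at most $\sqrt{\rho_0}$. Otherwise, normalize the row to a probability vector $\omega$, whose entries are at most $\sqrt{\rho_0}$. Put $X_t(a)=\sum_v\omega_v\mathsf h(W(a,\nu_v))$.

By the first bound of Lemma 2 and Pinsker's inequality, $\sum_v\omega_vH(Y_{uv}|D_t)$ is within $o(1)$ of $\mathbb EX_t(\nu_u)$ in $L^1(dt)$. The functions $a\mapsto X_t(a)$ are uniformly Lipschitz. Applying the second bound on a finite net of values of $a$ gives
$$\int_0^1\mathbb E\sup_a|X_t(a)-\mathbb EX_t(a)|\,dt=o(1).$$
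We may therefore replace $\mathbb EX_t(\nu_u)$ by $\int\mathbb EX_t(a)\,Q_u(da)=\sum_v\omega_vh_{uv}$. This proves the row estimate.

Next,
$$\partial_\sigma\mathsf H_t(\Lambda^\sigma)=\frac{1+t}2\sum_{u,v}(\Lambda^1-\Lambda^0)_{uv}\,H(Y_{uv}|D_t).$$
By translation invariance, $Q_u$ depends only on the original node of which $u$ is a copy. Since $I$ and $J$ are both stochastic, $\sum_{u,v}(\Lambda^1-\Lambda^0)_{uv}h_{uv}=0$. Integrating over $\sigma$ and $t$ gives
$$\int_0^1|\mathsf H_t(\Lambda^1)-\mathsf H_t(\Lambda^0)|\,dt=o(1)\,|U|.$$
A probe changes the entropy by at most $\log 2$, and a pin changes it by at most $\log|\mathcal X|$. The integrand is therefore $C|U|$-Lipschitz in $t$, and (6) follows.

### D.3 Reduction to the Probe Model

We apply three reductions to both $\Lambda$ and its lift. All errors below are per node and uniform in $S$.

**Probes.** Fix $\lambda\ge2$. Give each pair $\mathsf{Poisson}(\lambda\Lambda_{ij})$ probes, with answers of mean $\kappa(m_i,m_j)/\lambda$. The positive answers reproduce $A$. Given $M$, the negative answers form independent Poisson counts with means $\Lambda_{ij}(\lambda-\kappa(m_i,m_j))$. By (F2), they add information at most $\tau/\lambda$.

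The information now equals the entropy of the answers given the locations and $S$, minus their entropy given the locations and $M$. Per node, the second term is the same for $\Lambda$ and its lift. We only need to compare the first term.

**Rounding.** Replace each $m_i$ by its $\delta$-rounding, with $\delta\le1/2$. The old and new answers can be coupled to disagree with probability at most $\delta$ each. The entropy changes by at most $\lambda\tau\,\mathsf h(\delta)$. We now have a probe model with $W=\kappa/\lambda$, except that the row sums may be unbounded.

**Hubs.** Call a node a hub if its row sum in $\lambda\Lambda$ exceeds $d$. Revealing the rounded values of all hubs changes the entropy by at most $(2\lambda\tau/d)\log|\mathcal X|$. Probes between hubs then contribute the same explicit amount in both models.

For each $x'\in\mathcal X$, a non-hub $u$ is probed against the known value $x'$ at rate $\sum_{z\text{ hub}}\lambda\Lambda_{uz}\mathbf 1\{x_z=x'\}$. This rate has variance at most $\lambda\rho_0d$. The entropy is $(\log2)$-Lipschitz in each rate, so replacing all rates by their means costs at most $|\mathcal X|\sqrt{\lambda\rho_0d}$.

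These probes now form independent single-node observations. Their laws are the same for a node and for each of its copies in the lift. By the chain rule, they contribute equal entropies per node and can be absorbed into $S_u$. What remains is the setting of D.2 on the non-hubs.

Choose $\lambda$ large, then $\delta$ small, then $d$ large, and finally $\rho_0$ small. Since $\Lambda^0$ consists of independent copies of the original model, (6) proves Proposition 2. ∎

## Appendix E: Proof of Proposition 3

### E.1 Properties of the Update

**Lemma 3.** *Let $q\preceq q'$ and $p\preceq p'$ belong to $\mathcal Q$.*

*(a) $\langle q'-q,p'-p\rangle\ge0$.*

*(b) If $d\le d'$, the star for $dq$ is a degraded version of the star for $d'q'$. In particular, $T(dq)\preceq T(d'q')$, and (F3) applies.*

*(c) The maps $\psi,e,T$ are continuous. Along any segment $\mu_x=\mu+x(\mu'-\mu)$, we have $\frac d{dx}\psi(\mu_x)=\langle\pi-T(\mu_x),\mu'-\mu\rangle$.*

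*Proof.* (a) The second derivative of $b\mapsto g(a^\top Bb)$ in direction $v$ is $(a^\top Bv)^2/(a^\top Bb)$, which is convex in $a$. Hence $b\mapsto\int g(a^\top Bb)(q'-q)(da)$ is convex. Integrate it against $p'-p$.

(b) By Strassen's theorem, we can couple $b\sim q$ and $b'\sim q'$ with $\mathbb E[b'|b]=b$. Keep each point of the second star with probability $d/d'$, and replace each retained $b'$ by a sample of $b$ given $b'$. Since $\kappa$ is linear in $b'$, this produces the first star.

(c) Continuity follows by expanding in the number of points and using dominated convergence. The derivative is (F1), applied to the two components of $(1-x)\mu+x\mu'$. ∎

From now on, profiles are constant on the cells of the partition. They form a compact convex set that is preserved by $\mathcal T$.

Replace $\Lambda$ by $s\Lambda$, with $s\in[0,1]$, but keep the form $[\cdot,\cdot]$ unscaled. Write $[\mathbf u]^2=[\mathbf u,\mathbf u]$. Let $\Psi(\mathbf q)$ and $E(\mathbf q)$ be the averages over $i$ of $\psi(s(\Lambda\mathbf q)_i)$ and $e(s(\Lambda\mathbf q)_i)$. Then
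$$\mathcal I(\mathbf q)=(1-\theta)\Psi(\mathbf q)+\tfrac s2[\boldsymbol\pi-\mathbf q]^2,$$
and $\mathcal R=(1-\theta)E$ at fixed points.

If $\mathbf p$ and $\mathbf q$ are comparable, integrating Lemma 3(c) and using (a) and (b) gives the *tangent inequality*
$$(1-\theta)\big(\Psi(\mathbf p)-\Psi(\mathbf q)\big)\le s[\boldsymbol\pi-\mathcal T\mathbf q,\ \mathbf p-\mathbf q].$$
Suppose $\mathcal T\mathbf q$ is comparable with $\mathbf q$. Taking $\mathbf p=\mathcal T\mathbf q$ gives $\mathcal I(\mathbf p)-\mathcal I(\mathbf q)\le-\frac s2[\mathbf p-\mathbf q]^2\le0$. The iterates are monotone, so they converge to a fixed point. Starting from $\boldsymbol\pi$ shows that fixed points exist, and compactness shows that the minimum $\mathcal I^*(s,\theta)$ is attained. We have also proved that
$$\mathcal I^*(s,\theta)\le\mathcal I(\mathbf q)\quad\text{whenever }\mathcal T\mathbf q\text{ and }\mathbf q\text{ are comparable}.\tag{7}$$

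The map $\mathcal T$ is monotone in each of $s$ and $\theta$. So a minimizer $\mathbf r$ remains admissible in (7) when either parameter is changed. It follows that $\mathcal I^*$ is Lipschitz in each parameter. At any interior point where the relevant derivative exists, every minimizer satisfies
$$\partial_s\mathcal I^*=\tfrac12\big([\boldsymbol\pi]^2-[\mathbf r]^2\big),\qquad\partial_\theta\mathcal I^*=-\Psi(\mathbf r).\tag{8}$$
Also, $\mathcal I^*(0,\theta)=\mathcal I^*(s,1)=0$.

### E.2 The Recursion on a Band

For a sequence of profiles, write $\bar{\mathbf q}_\ell=\frac1{2w+1}\sum_{|j|\le w}\mathbf q_{\ell+j}$. Hold the labeled layers of $\mathbb Z_L$ at $\boldsymbol\pi$. Start every coordinate in the other layers at $\theta\pi+(1-\theta)\delta_{\bar m}$, and iterate $\mathbf q^{k+1}_\ell=\mathcal T\bar{\mathbf q}^k_\ell$ there. The iterates increase to limits $\mathbf q_\ell^\infty$.

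**Lemma 4.** *For every fixed point $\mathbf r$, there is a fixed point $\mathbf r_w\preceq\mathbf r$ such that $\mathbf r_w\preceq\mathbf q^\infty_\ell$ for all $\ell$ and $\mathcal I(\mathbf r_w)\le\mathcal I(\mathbf r)+O(1/w)$.*

*Proof.* Run the same recursion on the layers $\ell\ge1$ of $\mathbb Z$, holding all layers $\ell\le0$ at $\mathbf r$. By induction, the iterates increase in $k$, decrease in $\ell$ and stay below $\mathbf r$. On $1-w\le\ell\le L$, they also stay below $\mathbf q^k_\ell$, because the first and last $w$ of these layers are labeled in the cyclic recursion.

Let $\mathbf p_\ell$ be their limit, and put $\mathbf r_w=\lim_{\ell\to\infty}\mathbf p_\ell$. This is a fixed point with the required order relations. Moreover, $\mathcal T\bar{\mathbf p}_\ell\preceq\mathbf p_\ell$ for every $\ell\in\mathbb Z$.

Put $\mathbf u_\ell=\boldsymbol\pi-\mathbf p_\ell$ and $a_\ell=[\mathbf u_\ell,\mathbf u_{\ell+w}]$. The tangent inequality and Lemma 3(a) give
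$$\begin{aligned}(1-\theta)\big(\Psi(\bar{\mathbf p}_{\ell+1})-\Psi(\bar{\mathbf p}_\ell)\big)&\le s[\mathbf u_\ell,\bar{\mathbf p}_{\ell+1}-\bar{\mathbf p}_\ell]\\&=-\frac s{2w+1}[\mathbf u_\ell,\mathbf u_{\ell+w+1}-\mathbf u_{\ell-w}]\le-\frac{s\,(a_\ell-a_{\ell-w})}{2w+1}.\end{aligned}$$
Let $\eta=[\boldsymbol\pi-\mathbf r_w]^2-[\boldsymbol\pi-\mathbf r]^2$, which is bounded. Summing over $\ell$ telescopes to
$$(1-\theta)\big(\Psi(\mathbf r_w)-\Psi(\mathbf r)\big)\le-\frac{sw\eta}{2w+1}.$$
Hence $\mathcal I(\mathbf r_w)-\mathcal I(\mathbf r)\le s\eta/(4w+2)$. ∎

Take $\mathbf r$ to be a minimizer. Every limit point of $\mathbf r_w$ as $w\to\infty$ is then a minimizer. So (8) determines the limits of $[\mathbf r_w]^2$ and $\Psi(\mathbf r_w)$ wherever the respective derivatives exist.

### E.3 The Local Limit

Fix $w$ and $k$, and let $n\to\infty$. The usual exploration coupling [27] shows that the depth-$k$ neighborhoods of two distinct nodes, with their memberships and labels, converge in total variation to independent branching processes. A node of type $(i,\ell)$ and membership $m$ has children of each type $(j,\ell')$ with $\ell'$ within distance $w$ of $\ell$. Their memberships form a Poisson process of intensity $s\Lambda_{ij}\kappa(m,m')\pi(dm')/(2w+1)$.

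Suppose a child's observed subtree $O$ has law $\mathsf P$ and posterior mean $b(O)$ under the prior $\pi$. By linearity of $\kappa$, the subtrees of that type form a Poisson process with intensity proportional to $\kappa(m,b(O))\mathsf P(dO)$. Their posterior means are sufficient for $m$, so the parent sees exactly a star experiment.

By induction, the message passing in Algorithm 1 computes the root's posterior mean in this tree. After $k$ rounds, that mean has law $(\mathbf q_\ell^k)_i$.

### E.4 Information and Error

For a node $u$ outside the labeled layers, let $D^u$ be all the data except its own possible label. Set
$$a_{w,n}=-\partial_\theta I_{w,n}=\frac1{NLn}\sum_uI(m_u;D^u),\qquad E_{w,n}=\frac1{NLn}\sum_u\mathrm{mmse}(m_u|D^u).$$
Then $R_{w,n}=(1-\theta)E_{w,n}$. Since $a_{w,n}$ is nondecreasing in $\theta$, the function $I_{w,n}$ is concave in $\theta$.

The full data are at least as informative as the depth-$k$ neighborhoods. Apply this observation to (F1), using Jensen's inequality, and to $a_{w,n}$, using lower semicontinuity of mutual information. Let $n\to\infty$ and then $k\to\infty$. Lemma 4 gives
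$$\limsup_n\partial_sI_{w,n}\le\tfrac12\big([\boldsymbol\pi]^2-[\mathbf r_w]^2\big),\qquad\liminf_na_{w,n}\ge(1-1/w)\Psi(\mathbf r_w).$$
As $w\to\infty$, the right sides converge to $\partial_s\mathcal I^*$ for almost every $s$ and to $-\partial_\theta\mathcal I^*$ for almost every $\theta$, respectively.

All these derivatives are bounded, and $I_{w,n}$ vanishes at $s=0$ and at $\theta=1$. Integrate the first inequality over $s\in[0,1]$, and the second, at $s=1$, over $[\theta,1]$. Fatou's lemma gives
$$\limsup_w\limsup_nI_{w,n}(\theta)\le\mathcal I^*(\theta)\le\liminf_w\liminf_nI_{w,n}(\theta).$$
This proves the information limit and the concavity of $\mathcal I^*$.

Now let $\theta$ be good. Convergence of concave functions gives $\mathrm{Lim}\,a_{w,n}=\Psi(\mathbf r)$. By (F3),
$$0\le E(\mathbf r_w)-E(\mathbf r)\le\Psi(\mathbf r)-\Psi(\mathbf r_w)\to0.$$
By E.3 and Lemma 4, the limiting error of message passing is at most $\mathcal R(\mathbf r_w)$, which therefore tends to $\mathcal R(\mathbf r)$. The same upper bound holds for $R_{w,n}$.

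For the lower bound, (F3) shows that information plus mmse can only increase when data are added. The same neighborhood comparison yields
$$\liminf_n\,(a_{w,n}+E_{w,n})\ge(1-1/w)\big(\Psi(\mathbf r_w)+E(\mathbf r_w)\big).$$
Let $w\to\infty$ and subtract the limit of $a_{w,n}$. Together with the upper bound, this gives $\mathrm{Lim}\,R_{w,n}=(1-\theta)E(\mathbf r)=\mathcal R(\mathbf r)$. ∎
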